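# The Best Extreme Path with Three or More Attributes: A Tight Approximation Threshold under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsaggouris and Zaroliagis showed how to solve in polynomial time the Lagrangian relaxation of the non-additive shortest path problem with two attributes and a convex objective. This yields the best extreme path, that is, the best vertex of the convex hull of the Pareto curve. We determine how far that result extends to any fixed number $d$ of attributes.

To every continuous non-decreasing objective $F$ we associate a geometric constant $\rho_{d-1}(F)$. If $F$ has polynomial growth and can be evaluated efficiently, the best extreme path can be approximated in polynomial time within any constant factor above $\rho_{d-1}(F)$. Under the Exponential Time Hypothesis (ETH), no constant factor below it can be achieved in $n^{o(\log n)}$ time, even on directed grids with rational attributes of $O(\log^2 n)$ bits. The time bound is tight as well.

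For the objective $c+r_1^2+\dots+r_{d-1}^2$ with integral attributes, the threshold is exactly $d-1$. For algorithms that see only the attribute vectors returned by a shortest path routine, the lower bound holds unconditionally.

## 1 Introduction

In the *non-additive shortest path* (NASP) problem, each edge of a digraph carries several attributes, such as cost and time. The attributes are summed along a path, and a non-linear function of the sums is to be minimized. The usual tool is a shortest path computation with respect to a weighted sum of the attributes. The paths that such a computation can single out are the *extreme paths*, which correspond to the vertices of the convex hull of the Pareto set. The best of them gives the initial upper bound in exact algorithms for NASP. It is also the best route that can be enforced by tuning the weights of an ordinary additive router.

For two attributes and a convex non-decreasing objective, the best extreme path is easy to find. Following Henig [10] and Mirchandani and Wiecek [13], and extending the hull algorithm of Mehlhorn and Ziegelmann [12], Tsaggouris and Zaroliagis [16] solve the Lagrangian relaxation of NASP with $O(\log(nRC))$ shortest path computations. Here $n$ is the number of nodes, and $C$ and $R$ bound the integral attributes. The relaxed optimum lies on an edge of the hull, and one end of that edge is the best extreme path. We ask what survives when there are three or more attributes.

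Several neighboring questions are well understood for a fixed number $d$ of attributes. The Pareto set can be approximated arbitrarily well in polynomial time [15], which gives an approximation scheme for NASP with objectives of polynomial growth. Its convex hull can be approximated using weighted sums alone [5]. The quality of weighted-sum optima relative to *all* solutions is studied in [2], and the extreme points can be listed in output-polynomial time [3]. Their number, however, can be $n^{\Omega(\log n)}$, as shown by Carstensen [4], by Mulmuley and Shah [14], and for planar graphs by Gajjar and Radhakrishnan [7]. This count does not imply hardness, since it already holds for two attributes. To our knowledge, no hardness result was known for the best extreme path with a convex objective and fixed $d$.

We give a tight answer in terms of one quantity. Let $\rho_j(F)$ be the largest factor by which a convex combination of $j$ points can be cheaper under $F$ than the cheapest of these points. For fixed $d$ and a continuous non-decreasing $F$, our contributions are the following.

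(i) If $F$ is convex, one of the extreme paths that make up a basic optimum of the relaxation is within a factor $\rho_{d-1}(F)$ of the best extreme path. Carathéodory's theorem alone would give $\rho_d(F)$. Since $\rho_1=1$, the case $d=2$ is the exactness used in [16]. If $F$ has polynomial growth and can be evaluated efficiently, the factor $(1+\varepsilon)\rho_{d-1}(F)$ is achieved in polynomial time, whether or not $F$ is convex (Theorem 1).

(ii) Our main result is that this cannot be improved. No constant factor below $\rho_{d-1}(F)$ is achievable in polynomial time unless FPT = W[1], or in $n^{o(\log n)}$ time unless ETH fails (Theorem 2). The instances are directed grids with rational attributes. The time bound is tight, because all vertices of the hull can be listed in $n^{O(\log n)}$ time, up to a polynomial factor in the bit length. For example, the objective $c+r^2$ is handled exactly in [16], whereas for $c+r_1^2+r_2^2$ the threshold is $2$. Under these hypotheses, the best extreme path is thus harder to approximate than the best path.

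(iii) Algorithms which, like the hull algorithm, use only the attribute vectors of weighted-sum optima need $n^{\Omega(\log n)}$ shortest path computations to beat the threshold. This requires no hypothesis (Theorem 3). Moreover, the threshold stays the same if all paths that are shortest for some positive weights are admitted (Theorem 4).

The lower bound uses a hull shaped like the product of a simplex and a polygon with quasi-polynomially many vertices. Each vertex of the polygon encodes a truth assignment and gives rise to a copy of the simplex. The corners of that copy are expensive and its center is cheap. We place a path near every center, and arrange that it reaches the hull exactly when the assignment satisfies a given formula. The polygon comes from a variant of the recursion in [4, 14, 7].

## 2 Preliminaries and Problem Formulation

Let $d\ge2$ be fixed. Let $G=(V,E)$ be a digraph with $n$ nodes, no parallel edges, and at least one path from $s$ to $t$. Every edge $e$ has a non-negative attribute vector $a(e)\in\mathbb{Q}^d$. The attributes are written over a common denominator $Q$, and $W\ge 2$ bounds $Q$ and all numerators. The *vector* of a path $p$ is $a(p)=\sum_{e\in p}a(e)$. Inequalities between vectors hold coordinatewise, and $\mathbf 1$ is the all-ones vector.

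The *hull* is the polyhedron
$$H=\operatorname{conv}\{a(p): p \text{ an } s\text{-}t \text{ path}\}+\mathbb{R}^d_+ .$$
A path is *extreme* if its vector is a vertex of $H$. We use three standard facts.

- If $w>0$ and all shortest paths for the edge weights $w\cdot a(e)$ have the same vector, then these paths are extreme.
- Every vertex of $H$ is the unique minimizer of $w\cdot x$ over $H$ for an open set of vectors $w>0$.
- A point that strictly exceeds a point of $H$ in every coordinate is interior to $H$.

An *objective* is a fixed continuous non-decreasing function $F:\mathbb{R}^d_+\to\mathbb{R}_+$. The *best extreme path* problem BEP$(F)$ is
$$\mathrm{OPT}=\min\{F(a(p)) : p\text{ is an extreme path}\}.$$
A *$\gamma$-approximation* is an extreme path of value at most $\gamma\cdot\mathrm{OPT}$. The *relaxation* is $\min\{F(x):x\in H\}$. For the objectives of [16], it is equivalent to the Lagrangian relaxation.

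We call $F$ *moderate* if two conditions hold. First, there is a constant $\kappa$ with $F(\lambda x)\le\lambda^\kappa F(x)$ for all $x$ and all $\lambda\ge1$. Second, $F$ can be evaluated at rational points in polynomial time to any fixed relative accuracy. Polynomials with non-negative rational coefficients are moderate. The lower bounds do not need this assumption.

For $j\ge1$, let $\rho_j(F)$ be the least $\gamma\ge1$ such that
$$\min_i F(x_i)\le\gamma F(y)\qquad\text{for all } x_1,\dots,x_j\in\mathbb{R}^d_+ \text{ and } y\in\operatorname{conv}\{x_1,\dots,x_j\}. \tag{1}$$
We set $\rho_j(F)=\infty$ if there is no such $\gamma$. Clearly $1=\rho_1(F)\le\rho_2(F)\le\cdots$. The next lemma deals with the natural analogues of the objectives in [16].

**Lemma 1** *Let $\kappa\ge1$ be an integer.*

*(i) If $F(z)=z_1+z_2^\kappa+\dots+z_d^\kappa$ or $F(z)=z_1^\kappa+\dots+z_d^\kappa$, then $\rho_{d-1}(F)=(d-1)^{\kappa-1}$.*

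*(ii) Let $F(z)=\sum_i U_i(z_i)$, where each $U_i$ is non-negative, convex and non-decreasing. If one $U_i$ is not affine and another is not constant, then $\rho_2(F)>1$.*

**Proof.** (i) For a convex combination of $d-1$ points,
$$F\Big(\sum_i\lambda_ix_i\Big)\ge\sum_i\lambda_i^\kappa F(x_i)\ge(d-1)^{1-\kappa}\min_iF(x_i).$$
Equality holds for the average of the last $d-1$ unit vectors.

(ii) Say $U_1$ is not affine and $U_2$ is not constant. Choose $a<b$ with $2U_1(\frac{a+b}2)<U_1(a)+U_1(b)$. Since $U_2$ is continuous and unbounded, there is $b'$ with $U_2(b')-U_2(0)=U_1(b)-U_1(a)$. The points $(a,b',0,\dots,0)$ and $(b,0,\dots,0)$ have equal value, and their midpoint has a smaller one. ∎

## 3 The Relaxation and its Guarantee

### 3.1 The Ingredients

A *basis* of a point $y\in H$ is a set of affinely independent vertices of $H$ that lie in a common proper face and have $y$ in their convex hull. It has at most $d$ elements. For $d=2$, it plays the role of the two paths with which the hull algorithm ends.

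We use the following result of Grötschel, Lovász and Schrijver [8, Theorems 6.4.9 and 6.5.11]. Consider a rational polytope whose vertices have polynomial encoding length, and over which linear functions can be optimized in polynomial time. Then any rational point of it can be written in polynomial time as a convex combination of affinely independent vertices.

**Lemma 2** *Every $z\in H$ satisfies $z\ge y$ for some $y\in H$ that has a basis. For rational $z$, one can test in polynomial time whether $z\in H$ and, if so, find such a $y$, a basis of it, and a path for each vertex in the basis.*

**Proof.** Let $y$ minimize $\mathbf 1\cdot x$ over $\{x\in H:x\le z\}$. Let $\Phi$ be the face of $H$ that has $y$ in its relative interior. If $\Phi$ had a recession direction, that direction would be non-negative, and a small step against it would improve $y$. Hence $\Phi$ is bounded. It is therefore a proper face and the convex hull of its vertices, so $y$ has a basis.

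By flow decomposition, $x\in H$ if and only if $x\ge\sum_e f_e\,a(e)$ for some unit $s$-$t$ flow $f\ge0$. Linear programming thus tests $z$, finds $y$, and optimizes over the polytope $H'=H\cap[0,nW]^d$, which contains $\Phi$.

Write $y$ as a convex combination, with positive coefficients, of affinely independent vertices of $H'$. These lie in $\Phi$, because $\Phi$ is a face of $H$. They are therefore vertices of $\Phi$, and hence of $H$.

For each such vertex $x$, find a unit flow with $\sum_e f_e\,a(e)\le x$. As $x$ is a vertex, every path in a decomposition of this flow has vector $x$. ∎

The next lemma explains why $d-1$, and not $d$, governs the problem.

**Lemma 3** *Let $S$ be a basis of $y$, and let $v$ be any vertex of $H$. Then some convex combination $y'$ of at most $d-1$ elements of $S$ satisfies $y'\le(1-\tau)y+\tau v$ for some $\tau\in[0,1]$.*

**Proof.** If $|S|\le d-1$, take $y'=y$ and $\tau=0$. Otherwise $S=\{x_1,\dots,x_d\}$ spans a simplex $\sigma$ whose affine hull is a supporting hyperplane $w\cdot x=\omega$, with $w\cdot x\ge\omega$ on $H$. Since $H$ is closed upwards, $w\ge0$, and so $0\le\omega\le w\cdot v$. Choose $\theta\in[0,1]$ such that $\theta v$ lies on the hyperplane.

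The point $\theta v$ is not in the relative interior of $\sigma$. If it were, $v$ would be a convex combination with positive coefficients of the $d\ge2$ distinct points $x_i+(1-\theta)v\in H$. This is impossible for a vertex.

Consequently the segment from $y\in\sigma$ to $\theta v$ contains a point $y'=(1-\tau)y+\tau\theta v$ of the relative boundary of $\sigma$. This point is as required. ∎

### 3.2 The Algorithm

Let $v$ be the vector of a best extreme path. Suppose first that $F$ is convex. By Lemma 2, some optimum $y$ of the relaxation has a basis. Since $F(y)\le F(v)$, the point $y'$ of Lemma 3 satisfies $F(y')\le F(v)$. By (1), some element of the basis has value at most $\rho_{d-1}(F)\,F(v)$.

For a moderate $F$, convex or not, fix a small rational $\delta>0$ and let
$$\Gamma=\{0\}\cup\{(1+\delta)^i/Q:\ 0\le i\le\lceil\log_{1+\delta}(nW)\rceil\}.$$
Apply Lemma 2 to each of the polynomially many $z\in\Gamma^d$. Evaluate $F$ within a factor $1+\delta$ on all paths obtained, and return the best one.

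One of these points $z$ satisfies $v\le z\le(1+\delta)v$. For it we have $y\le z$, and Lemma 3 gives $y'\le z$. Hence $F(y')\le(1+\delta)^\kappa F(v)$. By (1), the returned path has value at most $(1+\delta)^{\kappa+1}\rho_{d-1}(F)\,\mathrm{OPT}$. This proves the following.

**Theorem 1** *(i) If $F$ is convex and $\rho_{d-1}(F)<\infty$, then every basis of an optimum of the relaxation contains a vertex of value at most $\rho_{d-1}(F)\cdot\mathrm{OPT}$.*

*(ii) If $F$ is moderate, then for every fixed $\varepsilon>0$ a $(1+\varepsilon)\rho_{d-1}(F)$-approximation to BEP$(F)$ can be found in polynomial time.*

## 4 The Lower Bound

We proceed in three steps. We first build a grid with two signed weights in which a single multiplier selects any assignment of values to $k$ variables. We then place copies of this grid in $d$ dimensions. Finally, we derive the hardness result and match its time bound.

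### 4.1 Selecting an Assignment by a Multiplier

The construction borrows the main idea of [4, 14, 7]. A recursive gadget adds a cost proportional to the row at which it is entered, and the constant of proportionality is passed down the recursion. Our version lives directly on a grid and exposes the selected values on its edges. It uses numbers of $O(\log^2n)$ bits, where [14, 7] use $O(\log^3n)$.

Let $k\ge1$ and $q\ge2$. An *assignment* is a vector $\varphi\in\{0,\dots,q-1\}^k$. Put
$$\Lambda=(q-1)(2^k-1),\qquad B=30\Lambda^3,\qquad \beta_j=B^{k-j}\ \ (0\le j\le k),\qquad \mu_\varphi=\sum_{j=1}^k\beta_j\varphi_j .$$

Take a complete binary tree whose leaves have height $0$ and whose root has height $k$. List its nodes in in-order: left subtree, node, right subtree. We write $j(g)$ for the height of node $g$.

Give each node a coefficient $\alpha_g$. The root gets $0$. If $g$ has height $j\ge1$, its left child gets $\alpha_g-\beta_j$ and its right child gets $\beta_j$. By induction, a node $g$ of height $j$ satisfies
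$$|\alpha_g|\le\sum_{i>j}\beta_i\le 2\beta_j/B. \tag{2}$$

A *schedule* $u$ gives a value $u_g\in\{0,\dots,q-1\}$ to every internal node $g$. For any node $g$, let $b_g$ be the sum of the values of the internal nodes that precede $g$. The sum of all values is at most $\Lambda$. Define
$$c(u)=\sum_{g\text{ internal}}\Big[\beta_{j(g)}^2u_g^2+\alpha_g\beta_{j(g)}\big((b_g+u_g)^2-b_g^2\big)\Big],\qquad r(u)=-2\sum_{g\text{ leaf}}\alpha_gb_g .$$
For an assignment $\varphi$, let $u^\varphi$ be the schedule with $u^\varphi_g=\varphi_{j(g)}$.

**Lemma 4** *For every assignment $\varphi$, the schedule $u^\varphi$ is the unique minimizer of $c(u)+\mu_\varphi r(u)$.*

**Proof.** Let $R_j=\sum_{i>j}\beta_i\varphi_i$, so that $R_0=\mu_\varphi$. For $j\ge 1$,
$$R_{j-1}=\beta_j\varphi_j+R_j,\qquad 0\le R_j\le2\Lambda\beta_j/B,\qquad R_{j-1}\le 2\Lambda\beta_j. \tag{3}$$
Let $f_g$ be the sum of those terms of $c(u)+\mu_\varphi r(u)$ that belong to the subtree of $g$. Let $\bar b_g$ be the $b$-value of the leftmost leaf of this subtree. Call $g$ *correct* if $u$ agrees with $u^\varphi$ throughout the subtree. Below, "const" stands for quantities that do not depend on $u$.

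We claim that a correct node $g$ of height $j$ satisfies
$$f_g=-2\alpha_gR_j\bar b_g+\text{const}. \tag{4}$$
For leaves this is the definition.

Suppose that $g$ has height $j\ge1$ and that both its children are correct. Then $b_g=\bar b_g+\text{const}$. The $\bar b$-values of the two children are $\bar b_g$ and $\bar b_g+u_g+\text{const}$. By induction, their subtrees together contribute
$$-2(\alpha_g-\beta_j)R_{j-1}\bar b_g-2\beta_jR_{j-1}(\bar b_g+u_g)+\text{const}.$$
Adding the term of $g$ itself and using the identity in (3), we obtain
$$f_g=\beta_j^2(u_g-\varphi_j)^2+\Big[-2\beta_jR_ju_g+\alpha_g\beta_j\big((b_g+u_g)^2-b_g^2\big)-2\alpha_gR_{j-1}\bar b_g\Big]+\text{const}. \tag{5}$$
If also $u_g=\varphi_j$, the right-hand side is $2\alpha_g(\beta_j\varphi_j-R_{j-1})\bar b_g+\text{const}$. This proves (4).

Now let $u\ne u^\varphi$, and let $j$ be the least height at which they differ. For both schedules, (5) holds at every node of height $j$. Hence for both of them
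$$c+\mu_\varphi r=\beta_j^2\sum_{g:\,j(g)=j}(u_g-\varphi_j)^2+\mathcal E+\text{const},$$
with the same constant. Here $\mathcal E$ collects the brackets of (5) and the terms of $c$ at heights above $j$.

By (2) and (3), each bracket has absolute value at most $(4+2+8)\Lambda^2\beta_j^2/B$. Each higher term has absolute value at most $2\Lambda^2\beta_j^2/B^2$. There are at most $\Lambda$ internal nodes, so
$$|\mathcal E|\le14\Lambda^3\beta_j^2/B<\beta_j^2/2 .$$
The sum of squares is at least $1$ for $u$ and is $0$ for $u^\varphi$. Therefore $u$ has the larger value. ∎

We now realize schedules as paths. Let $D$ be the grid on the nodes $(i,b)$, $0\le i,b\le\Lambda$, with *right* edges to $(i+1,b)$ and *up* edges to $(i,b+1)$. A path of $D$ always means a path from $(0,0)$ to $(\Lambda,\Lambda)$. It has $2\Lambda$ edges, and an edge leaving $(i,b)$ can occur only at position $i+b+1$.

Split the first $\Lambda$ positions into consecutive *blocks* of length $q-1$, one for each internal tree node, in in-order. Consider an up edge $e$ that leaves $(i,b)$ at the $\ell$-th position of the block of $g$. It gets the weights
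$$c(e)=\beta_{j(g)}^2(2\ell-1)+\alpha_g\beta_{j(g)}(2b+1),\qquad r(e)=-2\sum_{g'\text{ a leaf after }g}\alpha_{g'} .$$
All other edges get $c(e)=r(e)=0$. These weights and the multipliers $\mu_\varphi$ are integers of absolute value at most $B^{2k}$.

The schedule of a path records its number of up edges in each block. A path is *canonical* if in each block the up edges come first. Every schedule belongs to a canonical path.

Fix one node $g_j$ of each height $j=1,\dots,k$. The *label* of a canonical path with schedule $u$ is the assignment $(u_{g_1},\dots,u_{g_k})$.

A *pattern* $\psi$ prescribes values $\psi_j\in\{0,\dots,q-1\}$ for some of the indices $j$. We obtain $D_\psi$ from $D$ as follows. For each prescribed index $j$, delete the right edges in the first $\psi_j$ positions of the block of $g_j$, and delete the up edges in its other positions.

**Lemma 5** *(i) For every non-canonical path of $D$, there is a canonical path with the same $r$ and smaller $c$.*

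*(ii) The paths of $D$ that minimize $c+\mu_\varphi r$ are exactly the canonical paths with schedule $u^\varphi$. They have label $\varphi$ and share the same values of $c$ and $r$. All other paths exceed the minimum by at least $1$.*

*(iii) A canonical path lies in $D_\psi$ if and only if its label extends $\psi$.*

**Proof.** Let $\pi$ have schedule $u$. Exchanging the order of summation gives $r(\pi)=r(u)$. In the block of $g$, the numbers $2b+1$ sum to $(b_g+u_g)^2-b_g^2$. The numbers $2\ell-1$ sum to at least $u_g^2$, with equality exactly when the up edges come first. Thus $c(\pi)\ge c(u)$, with equality exactly for canonical paths.

This gives (i). Together with Lemma 4 and integrality, it gives (ii). Part (iii) follows from the definition of $D_\psi$. ∎

### 4.2 Hiding the Cheap Paths

Fix a constant $\gamma$ with $1\le\gamma<\rho_{d-1}(F)$. Then (1) fails for $\gamma$ at some $d-1$ points. Their affine hull has dimension at most $d-2$, which leaves two directions in which to accommodate $c$ and $r$. The next lemma makes this precise. Distances are measured in the maximum norm.

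**Lemma 6** *There are $h\le d-1$ rational points $x_1,\dots,x_h$, a rational point $y$ in their convex hull, a number $\eta>0$, and rational vectors $w>0$, $w'$ and $v$ with the following properties.*

*(i) If $x'$ is within distance $\eta$ of some $x_i$ and $y'$ is within distance $\eta$ of $y$, then $x',y'>0$ and $F(x')>\gamma F(y')$.*

*(ii) $w\cdot x_i=w\cdot y$ and $w'\cdot x_i=w'\cdot y$ for all $i$.*

*(iii) $w\cdot\mathbf 1=w'\cdot v=1$ and $w\cdot v=w'\cdot\mathbf 1=0$.*

**Proof.** There are at most $d-1$ points $x_i$ and a convex combination $y$ of them with $\min_iF(x_i)>\gamma F(y)$. By continuity, we may take the $x_i$ strictly positive and all the points rational. Among such configurations, choose one in which the number $h$ of points is least. Property (i) then holds for small $\eta$.

Let $L$ be the linear span of the vectors $x_i-y$. Suppose $L$ contains a non-zero vector $z\ge0$, which we may take rational. Move $y$ in direction $-z$ for as long as it stays in $\operatorname{conv}\{x_i\}$. This does not increase $F(y)$. It ends at a rational point of a proper face, which is a convex combination of fewer than $h$ of the points. This contradicts the choice of $h$.

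Hence $L\cap\mathbb{R}^d_+=\{0\}$. By Stiemke's theorem of the alternative, some $w>0$ is orthogonal to $L$. We may take $w$ rational with $w\cdot\mathbf 1=1$.

Since $\dim L\le d-2$, there is a rational $v\in w^\perp\setminus L$. Since $\mathbf 1\notin w^\perp$, the sum $L+\mathbb{R}v+\mathbb{R}\mathbf 1$ is direct. So there is a rational $w'$ orthogonal to $L$ and to $\mathbf 1$ with $w'\cdot v=1$. ∎

The objects of Lemma 6 depend only on $F$ and $\gamma$, and we treat them as constants.

Let $\Psi$ be a set of patterns. An assignment is *free* if it extends no pattern of $\Psi$. The graph $G(\Psi)$ joins the following graphs in parallel between $s$ and $t$, using connecting edges with zero attributes:

- one *central* copy of $D$;
- for each $\psi\in\Psi$ and each $i\le h$, an *outer* copy of $D_\psi$ of *type* $i$.

An edge $e$ of a copy gets the vector
$$a(e)=\begin{cases}\dfrac{x_i}{2\Lambda}+\zeta\big(c(e)\,\mathbf 1+M\,r(e)\,v\big)&\text{in an outer copy of type }i,\\[2ex] \dfrac{y}{2\Lambda}+\zeta\Big(\big(c(e)+\tfrac1{4\Lambda}\big)\mathbf 1+M\,r(e)\,v\Big)&\text{in the central copy.}\end{cases}$$
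Here $M=O(B^{2k})$ is an integer so large that
$$w_\varphi:=w+(\mu_\varphi/M)\,w'>0\qquad\text{for all }\varphi.$$
Further, $1/\zeta=O(\Lambda B^{4k})$ is an integer so large that the second summand of every $a(e)$ has norm at most $\eta/(2\Lambda)$. Neither number depends on $\Psi$. By Lemma 6(i), the edges of the copies have positive attributes.

A path $\pi$ of $D$, when it appears as an outer path of type $i$ or as a central path, has the vector
$$x_i+\zeta\big(c(\pi)\mathbf 1+Mr(\pi)v\big)\qquad\text{or}\qquad y+\zeta\big((c(\pi)+\tfrac12)\mathbf 1+Mr(\pi)v\big), \tag{6}$$
respectively.

**Lemma 7** *The following hold in $G(\Psi)$.*

*(i) If some assignment is free, then some central path is extreme.*

*(ii) If a central path is not canonical, or its label is not free, then its vector is interior to $H$.*

*(iii) $F(a(p))>\gamma F(a(p'))$ for every outer path $p$ and every central path $p'$.*

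**Proof.** (i) Let $\varphi$ be free. By (6) and Lemma 6, the $w_\varphi$-weight of an outer occurrence of $\pi$ is
$$w_\varphi\cdot y+\zeta\big(c(\pi)+\mu_\varphi r(\pi)\big).$$
The weight of its central occurrence is larger by $\zeta/2$.

By Lemma 5, the minimizers of $c+\mu_\varphi r$ in $D$ lie in no outer copy, and all other paths of $D$ exceed the minimum by at least $1$. The $w_\varphi$-shortest paths of $G(\Psi)$ are therefore the central occurrences of the minimizers. They have a common vector and $w_\varphi>0$, so they are extreme.

(ii) If $\pi$ is not canonical, then by Lemma 5(i) its vector exceeds that of another central path by a positive multiple of $\mathbf 1$.

Otherwise its label extends some $\psi\in\Psi$, so $\pi$ occurs as an outer path of every type $i$. Write $y=\sum_i\lambda_ix_i$ as a convex combination, and take the same combination of these outer vectors. By (6), the central vector exceeds this point of $H$ by $\frac\zeta2\mathbf 1$.

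(iii) The vectors in (6) are within $\eta$ of $x_i$ and of $y$, respectively. Apply Lemma 6(i). ∎

It remains to turn $G(\Psi)$ into a *directed grid*, that is, a rectangular grid with all its right and up edges. Place the copies side by side, and add one row below and one row above them. Let $s$ be the lower left corner and $t$ the upper right corner.

The edges of the two new rows get zero attributes. So do the edge from the bottom row to the first node of each copy and the edge from the last node of each copy to the top row. Every remaining grid edge, including those deleted from the copies, gets the vector $Z\mathbf 1$. Here $Z$ is an integer constant that exceeds all coordinates of $y$ by more than $\eta$.

A path that uses such an edge strictly exceeds a central path in every coordinate, so its vector is interior to $H$. Hence the hull is unchanged, and all extreme paths are still central or outer. The grid satisfies
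$$n=(\Lambda+3)(\Lambda+1)(h|\Psi|+1),\qquad \log W=O(k\log B)=O(\log^2n), \tag{7}$$
and it can be built in time polynomial in $n$.

### 4.3 Closing the Gap

By Lemma 7, a $\gamma$-approximation in $G(\Psi)$ is a central path if a free assignment exists, and an outer path otherwise. We apply this to two choices of $\Psi$.

First, take a 3-CNF formula with $N$ variables and hence $O(N^3)$ distinct clauses. ETH [11] implies that satisfiability of such formulas cannot be decided in $2^{o(N)}$ time. Put $k=\lceil\sqrt N\rceil$ and $q=2^k$. Split the variables into $k$ groups of size at most $k$, and let $\varphi_j$ encode the truth values of group $j$.

A clause involves at most three groups, so at most $q^3$ patterns describe the assignments that falsify it. Let $\Psi$ contain these patterns for all clauses. The free assignments are then the satisfying ones. By (7), $n=2^{\Theta(\sqrt N)}$, and so $n^{o(\log n)}=2^{o(N)}$.

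Second, take an instance of $k$-Clique, which is W[1]-complete [6], on the nodes $0,\dots,q-1$. Let $\Psi$ contain all patterns that give two indices equal or non-adjacent values. The free assignments are the ordered $k$-cliques, and $n=O(4^kk^2q^4)$. A polynomial-time $\gamma$-approximation algorithm would make $k$-Clique fixed-parameter tractable.

We have thus proved our main result.

**Theorem 2** *Let $F:\mathbb{R}^d_+\to\mathbb{R}_+$ be continuous and non-decreasing, and let $\gamma$ be a constant with $1\le\gamma<\rho_{d-1}(F)$. A $\gamma$-approximation to BEP$(F)$ cannot be found in polynomial time unless FPT = W[1], nor in $n^{o(\log n)}$ time unless ETH fails. This holds even on directed grids whose attributes are rationals of $O(\log^2n)$ bits.*

**Corollary 1** *Let $d\ge3$, and assume FPT $\ne$ W[1] or ETH.*

*(i) For either polynomial of Lemma 1(i) with $\kappa\ge2$, every constant factor above $(d-1)^{\kappa-1}$ is achievable in polynomial time. No constant factor below it is, even with integral attributes.*

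*(ii) For every objective of Lemma 1(ii), BEP$(F)$ with rational attributes has no polynomial-time approximation scheme.*

**Proof.** Combine Lemma 1 with Theorems 1 and 2. To obtain integral attributes in (i), multiply the coordinates of exponent $\kappa$ by $Q$, and the linear coordinate, if there is one, by $Q^\kappa$. This preserves the extreme paths and multiplies all values by $Q^\kappa$. ∎

The exponent in Theorem 2 is optimal up to a constant factor. Quasi-polynomial bounds on the number of extreme paths go back to Gusfield [9]; see [7, 1] for more than two attributes. For completeness we include an algorithmic form of his doubling argument, for which we claim no novelty.

**Lemma 8** *One extreme path for each vertex of $H$ can be listed in $n^{O(\log n)}(\log W)^{O(1)}$ time. Comparing their values solves BEP$(F)$ exactly.*

**Proof.** An *$i$-cell* is a non-empty open polyhedral cone of positive weight vectors, together with a table of walks. For each ordered pair of nodes joined by a walk of at most $2^i$ edges, the table holds one such walk that is shortest among them throughout the cone. The open orthant, with the edges and the trivial walks, is a $0$-cell.

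In an $i$-cell, a shortest walk of at most $2^{i+1}$ edges between two given nodes can always be found among at most $n$ concatenations of two table entries. Equating the weights of two such candidates with different vectors gives at most $n^4$ hyperplanes in total. They cut the cell into $O(n^{4d})$ open cones, each of which yields an $(i+1)$-cell. These cones are found by inserting the hyperplanes one at a time and testing for emptiness by linear programming.

After $\lceil\log_2n\rceil$ rounds we have $n^{O(\log n)}$ cells, and their union is dense in the orthant. The $s$-$t$ walk of a final cell is shortest for an open set of positive weights. Its vector is therefore a vertex of $H$, and its cycles have zero vector and can be removed. Conversely, each vertex is the unique minimizer for an open set of positive weights, and that set meets some cell. ∎

## 5 Generalization

We extend the results in two directions. The first removes the complexity hypothesis for algorithms that work in the manner of the hull approach.

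A *hull-type algorithm* knows $F$, $n$ and $W$, and accesses the graph only through a shortest path routine. Given non-zero weights $w\ge0$, the routine returns the lexicographically least vector of a $w$-shortest path. This vector is a vertex of $H$. The algorithm must output the vector of a $\gamma$-approximation, and its computations between calls are unrestricted.

**Theorem 3** *Let $F$ and $\gamma$ be as in Theorem 2. Every hull-type algorithm needs $n^{\Omega(\log n)}$ calls in the worst case. This holds even if it is randomized and has to succeed only with probability $1/2$.*

**Proof.** Let $q=2^k$, and let $\Psi_*$ consist of all $kq$ patterns that prescribe a single index. For an assignment $\varphi$, let $\Psi_\varphi$ consist of those patterns of $\Psi_*$ that $\varphi$ does not extend. Then $\varphi$ is the only free assignment of $\Psi_\varphi$. The $q^k=2^{k^2}$ graphs $G(\Psi_\varphi)$ have the same $n=2^{\Theta(k)}$ and admit a common bound $W$. Their hulls are contained in the hull $H_*$ of $G(\Psi_*)$.

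By Lemmata 5(i) and 7(ii), every vertex of $H_*$ is the vector of a canonical outer path. Fix one such path for each vertex. If its label differs from $\varphi$, then an outer path with the same vector exists in $G(\Psi_\varphi)$. Hence any given call has the same answer in $G(\Psi_\varphi)$ as in $G(\Psi_*)$ for all but at most one $\varphi$.

Take a deterministic algorithm that makes at most $T$ calls, and answer them according to $G(\Psi_*)$. This run coincides with the run on $G(\Psi_\varphi)$ for all but at most $T$ assignments $\varphi$.

If its output is correct for $\varphi$, then by Lemma 7 the output is the vector of a canonical central path with label $\varphi$. By Lemma 7(ii), that vector is interior to the hull of every other $G(\Psi_{\varphi'})$. So the output of this run is correct for at most one assignment, and the algorithm succeeds on at most $T+1$ of the graphs.

Averaging over the random choices of a randomized algorithm gives $T+1\ge2^{k^2}/2=n^{\Omega(\log n)}$. ∎

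The second direction concerns the meaning of "extreme". One may wish to admit paths that lie on the hull without being vertices. Call a path *supported* if it is shortest for some $w>0$.

**Theorem 4** *Theorem 1(ii) and Theorem 2 remain true if "extreme" is replaced by "supported" in the definitions of BEP$(F)$ and of a $\gamma$-approximation.*

**Proof.** Extreme paths are supported, and paths whose vectors are interior to $H$ are not. So Lemma 7 gives the lower bound as before.

For the upper bound, let $v$ be the vector of a best supported path. Consider the point $z\in\Gamma^d$ with $v\le z\le(1+\delta)v$, and the basis computed for it.

The proof of Lemma 3 uses the fact that $v$ is a vertex only to exclude one case: the basis has $d$ elements and $\theta v$ lies in the relative interior of their simplex. In that case $\theta v\in H$, and hence $\theta v=v$, because $v$ minimizes a positive weight vector over $H$. Thus $v$ lies in the facet that contains the basis.

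This facet is bounded, by the proof of Lemma 2, so its normal $w$ is positive. The $s$-$t$ paths that use only edges tight for the $w$-distances from $s$ are exactly the $w$-shortest paths. They are all supported, and one of them has vector $v\le z$.

A path of this subgraph with vector at most $(1+\delta)z$ is found by standard rounding. Discard the edges that violate $a(e)\le z$. For each $i$ with $z_i>0$, round attribute $i$ down to a multiple of $\delta z_i/n$. Then use dynamic programming over the $O((n/\delta)^d)$ rounded vectors below $z$.

We run this step for every $z$ whose basis has $d$ elements, and add the paths found to the candidates. In the exceptional case, one of them has value at most $(1+\delta)^{2\kappa}F(v)$. In all other cases, the analysis of Section 3.2 applies unchanged. ∎
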